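# Optimal oracle inequalities for model selection with shared computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, which oracle inequalities are attainable when one selects among unrelated model classes on a computational budget. The classes may share work: processing a sample for a set $S$ of classes costs $c(S)$, where $c$ is any monotone submodular function. Additive costs give the unstructured setting of Agarwal, Bartlett and Duchi, and constant costs give classical model selection. The optimal budget is the expected Lovász extension of $c$ at a vector of independent shifted exponential variables. We give algorithms that attain it, at slow rates for bounded losses and at fast rates for the squared loss, and we prove a matching lower bound for every $c$. The fast rate improves on known bounds even for unit costs: $K$ predictors can be aggregated to accuracy $\epsilon$ with $O(K/\epsilon)$ evaluations, with no factor of $\log K$.

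## 1 Introduction

Let $z_1,z_2,\ldots$ be independent draws from an unknown distribution $P$, and let $R(f)=\mathbb E[\ell(z,f)]$ be the risk of a function $f$ under a loss $\ell$. Given classes $\mathcal F_1,\ldots,\mathcal F_K$ with optimal risks $R_i^*=\inf_{f\in\mathcal F_i}R(f)$, a model selection procedure should return a function $\hat f$ that satisfies an oracle inequality

$$R(\hat f)\le\min_{i}\{R_i^*+\epsilon_i\}\qquad\text{with probability at least }1-e^{-m}.\tag{1}$$

When the sample size $n$ is the only constraint, the residuals $\epsilon_i$ are well understood. Suppose class $i$ has complexity $d_i$, for instance log-cardinality. For any positive weights with $\sum_iw_i\le1$ one may take, up to constants,

$$\epsilon_i^{\,q}=\frac{d_i+m+\log(1/w_i)}{n}.\tag{2}$$

Here $q=2$ for bounded losses [4], and $q=1$ for the squared loss if functions may be averaged [3, 15]. The term $d_i$ pays for fitting a class, and $\log(1/w_i)$ pays for choosing among the classes.

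Agarwal, Bartlett and Duchi [1] replaced the sample size by a computational budget $T$. In their model of unrelated classes, one unit of computation buys $n_i$ samples for class $i$. For VC classes and a convex risk, their bandit procedure has residual of order $\big(\sum_j(d_j+\log T)/(n_jT)\big)^{1/2}$. They note that the scaling $\sqrt{K/T}$ is unavoidable, and they ask what other structure in a collection of models can be exploited.

Their analysis does not say which vectors of residuals are attainable, and for unrelated classes it gives no rate faster than $T^{-1/2}$. It also charges each class separately. Statistically unrelated models often share features, preprocessing or pretrained layers [16], so actual costs lie between those of [1], where nothing is shared, and those behind (2), where everything is.

This paper resolves these three issues together. Let $c(S)$ be the cost of processing one sample for all classes in $S$. For every monotone submodular $c$, we show that the budget necessary and sufficient for (1) is, up to universal constants,

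$$\Psi_q(\epsilon,d)=\mathbb E\,\bigg\|\Big(\frac{d_i+m+\xi_i}{\epsilon_i^{\,q}}\Big)_{i=1}^K\bigg\|_c .\tag{3}$$

Here $\|\cdot\|_c$ is the Lovász extension of $c$, and the $\xi_i$ are independent standard exponential variables. A union bound gives a sufficient budget with $\log K$ in place of $\xi_i$. Formula (3) says how much of this price of selection has to be paid. For equal residuals the answer is the Hart–Mas-Colell potential [12] of $c$.

Apart from the classical setting, the known cases of (3) concern $q=2$ and equal residuals. For fixed predictors with unit additive costs, median elimination [10] matches the lower bound of Mannor and Tsitsiklis [19]. Closest to our work, Chen, He and Zhang [8] treat disjoint groups of $K_1,K_2,\ldots$ predictors, each group observed at unit cost. They obtain the tight budget $\epsilon^{-2}\sum_e\log(K_e+1)$ at constant confidence; see [9] for related regret bounds. For $q=1$ and unit costs, Saad and Blanchard [20] give instance-dependent bounds, and the best worst-case budget we know of is $K(m+\log K)/\epsilon$. We reduce it to $Km/\epsilon$. We are not aware of an earlier tight bound for general overlapping costs at either rate.

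Section 2 sets up the problem and treats bounded losses. Section 3 obtains fast rates, and Section 4 proves the lower bound. The appendices contain the proofs of the technical lemmas.

## 2 Model selection with shared computation

### 2.1 Assumptions

A sample has the form $z=(x^1,\ldots,x^K,y)$, and functions in $\mathcal F_i$ depend only on $x^i$. The views $x^i$ may be dependent or even equal. A procedure repeatedly picks a class $i$ and a sample $z_t$, using everything it has seen, and *processes* $z_t$ for class $i$. This reveals $(x_t^i,y_t)$.

Our algorithms use each processed pair either as one training example or to evaluate one function. Our lower bound allows unlimited computation on the revealed data. As in [1], we do not charge for the arithmetic that decides what to process next.

**Assumption A.** If $S_t$ is the set of classes for which $z_t$ is ever processed, the total cost is $\sum_tc(S_t)$. The known function $c$ has $c(\emptyset)=0$ and $c(\{i\})>0$. It is monotone and submodular: the marginal cost $c(i\mid S)=c(S\cup\{i\})-c(S)$ is nonnegative and nonincreasing in $S$.

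A procedure has *budget* $T$ if its cost never exceeds $T$. For $v\in\mathbb R_+^K$, the Lovász extension of $c$ is

$$\|v\|_c=\int_0^\infty c(\{i:v_i>u\})\,du .$$

It is monotone and positively homogeneous, and $\|\mathbf 1_S\|_c=c(S)$. For submodular $c$ it is convex [18], hence subadditive. Thus processing $N_i$ samples for each class $i$ costs at least $\|N\|_c$, with equality if class $i$ uses the first $N_i$ samples. Operations on vectors are coordinatewise, and $\Psi_q(\epsilon)$ abbreviates $\Psi_q(\epsilon,0)$.

Fix $m\ge1$ and $\epsilon\in(0,1]^K$. Training is a black box.

**Assumption B.** The loss takes values in $[0,1]$. For each $i$, training on $t_i$ samples returns $f_i\in\mathcal F_i$ such that $R(f_i)\le R_i^*+\epsilon_i$ with probability at least $1-e^{-m}$.

We say that class $i$ has *complexity $d_i$ at exponent $q$* if, for all $m$ and $\epsilon_i$, one can take $t_i\le C_0(d_i+m)/\epsilon_i^q$ with a constant $C_0$. Empirical risk minimization gives this at $q=2$ for classes of at most $2^{d_i}$ functions, and for classification with VC dimension $d_i$. For a fixed predictor, $t_i=0$.

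### 2.2 Some illustrative examples

**Example 1 (No sharing).** The model of [1, Section 4] has $c(S)=\sum_{i\in S}1/n_i$. Then

$$\Psi_q(\epsilon,d)=\sum_i\frac{d_i+m+1}{n_i\epsilon_i^q}.$$

**Example 2 (Complete sharing).** If $c(S)=1$ for nonempty $S$, the cost is the sample size, and $\Psi_q(\epsilon,d)=\mathbb E\max_i\tau_i$ with $\tau_i=(d_i+m+\xi_i)/\epsilon_i^q$. If (2) holds, then $\mathbb P(\tau_i>n(1+u))\le w_ie^{-u}$, so $\Psi_q\le2n$. Conversely, suppose $\Psi_q\le n/2$ and put $w_i=\mathbb P(\tau_i>n)$. Markov's inequality gives $\prod_i(1-w_i)\ge1/2$, so $\sum_iw_i<1$ and (2) holds. Thus (3) recovers the classical penalties.

For the remaining examples, take all $\epsilon_i=\epsilon$ and all $d_i=d$. Sort the $\xi_i$ in decreasing order and append a zero. The $k$th gap has mean $1/k$ and is independent of the ordering. Therefore

$$\Psi_q=\frac{(d+m)\,c([K])+\mathcal P(c)}{\epsilon^q},\qquad \mathcal P(c)=\sum_{k=1}^K\frac1k\binom Kk^{-1}\sum_{|S|=k}c(S).\tag{4}$$

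This $\mathcal P(c)$ is the potential of Hart and Mas-Colell [12]. Deleting a class decreases it by the Shapley value of that class.

**Example 3 (Shared components).** Suppose component $e$, such as a feature or a layer, costs $\gamma_e$ per sample and is needed by $K_e$ classes. Let $c(S)$ be the total cost of the components that $S$ needs. The maximum of $k$ standard exponentials has mean $H_k=\sum_{j\le k}1/j$, so

$$\mathcal P(c)=\sum_e\gamma_eH_{K_e}.$$

Each component incurs the logarithm of the number of classes that use it, however these sets overlap. Disjoint sets with unit costs give the expression in [8].

**Example 4 (Batching).** If $c(S)=g(|S|)$ with $g$ increasing and concave, then $\mathcal P(c)=\sum_kg(k)/k$. This has order $\sqrt K$ for $g(k)=\sqrt k$, and order $\log^2K$ for $g(k)=\log(1+k)$.

### 2.3 The selection algorithm

Our algorithms replace the joint cost by a flat fee plus a price for each class.

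**Definition 1.** Given $p\in[0,1]^K$, let $Q$ contain each $i$ independently with probability $p_i$. The *fee* for $p$ is $a=\mathbb E\,c(Q)$, and the *price* of class $i$ is $\pi_i=\mathbb E\,c(i\mid Q)$.

This linearization is familiar from work on the correlation gap [2, 6]. The prices do not depend on the data. In Example 3, $\pi_i$ is the sum of $\gamma_e\prod_{j\text{ needs }e}(1-p_j)$ over the components $e$ that class $i$ needs.

For $n\ge1$, let $a_n$ and $\pi_{n,i}$ be the fee and prices for

$$p_{n,i}=\min\{1,\ e^{\,m-(n-1)\epsilon_i^2/2}\},$$

and put $\bar a=\sum_na_n$. Write $\widehat R_n$ for the empirical risk on the first $n$ terms of a fresh validation sequence.

**Algorithm 1 (Greedy selection with prices).**

1. Train each $f_i$ on the first $t_i$ training samples.
2. Evaluate each $f_i$ on the first $N_i=\lceil2m/\epsilon_i^2\rceil$ validation samples. Draw $U$ uniformly from $(0,\bar a)$ and set a counter to zero.
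3. Let the *leader* $i$ be the smallest index minimizing $\widehat R_{N_i}(f_i)+\epsilon_i/2$. Add $\pi_{N_i+1,i}$ to the counter.
4. If the counter exceeds $U$, output $f_i$. Otherwise evaluate $f_i$ on its next validation sample, increment $N_i$, and return to step 3.

Li, Fan and Hong [17] analyzed greedy sampling for unit costs, and we use their idea of treating the best candidate as a boundary that the others must cross. Returning the choice made at a random time is also a standard device [5]. Here that time is measured in prices.

### 2.4 Main result and some consequences

**Theorem 1.** *Under Assumptions A and B, Algorithm 1 has budget $\|t\|_c+6\Psi_2(\epsilon)$. With probability at least $1-3e^{-m}$, its output satisfies*

$$R(\hat f)\le\min_i\{R_i^*+2\epsilon_i\}.$$

**Remarks.**

(a) For classes of complexities $d_i$ at exponent 2, the budget is at most $(C_0+6)\Psi_2(\epsilon,d)$.

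(b) The output is one of the fitted functions, so the risk need not be convex.

(c) If training has its own cost function, only the term $\|t\|_c$ changes.

In the setting of [1], the theorem shows that selection costs only a constant factor once the budget has been divided.

**Corollary 1.** *In Example 1, let the classes have complexities $d_i$ at exponent 2. For any positive weights with $\sum_iw_i\le1$, there is a procedure with budget $T$ such that, with probability at least $1-3e^{-m}$,*

$$R(\hat f)\le\min_i\Big\{R_i^*+C\sqrt{\frac{d_i+m}{w_in_iT}}\Big\},$$

*where $C$ depends only on $C_0$.*

Weights proportional to $(d_i+m)/n_i$ give the bound of [1, Theorem 4] for VC classes, with $m$ in place of $\log T$. Equal weights give the bound for uniform splitting without its $\log K$ term. The average of the two weight vectors gives both bounds at once.

### 2.5 Proofs

**Lemma 1.** *The fee and prices of Definition 1 satisfy*

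$$c(S)\le a+\sum_{i\in S}\pi_i\quad\text{for all }S,\qquad\qquad\sum_ip_i\pi_i\le a .$$

*Moreover, $\pi_i=0$ if $p_i=1$, and $\pi_i\to c(\{i\})$ as $p\to0$.*

*Proof.* For the first inequality, take expectations in

$$c(S)\le c(Q\cup S)\le c(Q)+\sum_{i\in S}c(i\mid Q).$$

For the second, telescoping and independence give

$$a=\sum_ip_i\,\mathbb E\,c(i\mid Q\cap[i-1])\ge\sum_ip_i\pi_i .$$

The last two claims are immediate. ∎

**Proof of Theorem 1.** Training costs $\|t\|_c$. Let $\tau_i=\lceil2(m+\xi_i)/\epsilon_i^2\rceil$. Then $p_{n,i}=\mathbb P(\tau_i\ge n)$, so $\bar a=\mathbb E\|\tau\|_c\le3\Psi_2(\epsilon)$. The evaluations in step 2 have price zero, and the later ones have total price at most $U$. By Lemma 1, validation costs at most $\bar a+U\le6\Psi_2(\epsilon)$.

Let $i^*$ minimize $R_i^*+2\epsilon_i$. Condition on the fitted functions and put $\vartheta=R(f_{i^*})+\epsilon_{i^*}$. Call $i$ *bad* if $R(f_i)>\vartheta$. By Assumption B for the single class $i^*$, it suffices to show that the output is bad with probability at most $2e^{-m}$.

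By Hoeffding's lemma,

$$\exp\big(2\epsilon_{i^*}n(\widehat R_n(f_{i^*})-R(f_{i^*}))-n\epsilon_{i^*}^2/2\big)$$

is a supermartingale. By the maximal inequality, the following event has probability at least $1-e^{-m}$:

$$\mathcal E=\big\{\widehat R_n(f_{i^*})+\epsilon_{i^*}/2\le\vartheta\ \text{ for all }n\ge2m/\epsilon_{i^*}^2\big\}.$$

Consider the run of the algorithm that never stops. It is independent of $U$, and its counter tends to infinity because $\pi_{n,i}\to c(\{i\})>0$. The increments of the counter divide $[0,\infty)$ into intervals, each belonging to a leader. The output is the leader whose interval contains $U$.

On $\mathcal E$, a bad class $i$ can lead with $N_i=n-1$ only if $\widehat R_{n-1}(f_i)<R(f_i)-\epsilon_i/2$. Since $n-1\ge2m/\epsilon_i^2$, Hoeffding's inequality bounds the probability of this deviation by $e^{-(n-1)\epsilon_i^2/2}=e^{-m}p_{n,i}$. Hence

$$\mathbb P(\mathcal E,\ \text{output is bad})\le\frac{e^{-m}}{\bar a}\sum_n\sum_ip_{n,i}\pi_{n,i}\le e^{-m},$$

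where the last step is Lemma 1. ∎

**Proof of Corollary 1.** Take $\epsilon_i^2=(C_0+12)(d_i+m)/(w_in_iT)$. Discard the classes with $\epsilon_i>1$, for which the claim is trivial. By Example 1, the budget in Theorem 1 is at most $\sum_iw_iT\le T$. ∎

## 3 Fast rates for model selection

Algorithm 1 compares empirical risks on samples of different sizes. Such a difference fluctuates at order $n^{-1/2}$ even when the two functions coincide. For fast rates, one must in general evaluate functions on common samples and output an average [20]. We now do this within the budget (3).

### 3.1 Assumption and example

**Assumption C.** The loss takes values in $[0,1]$ on the convex hull of $\bigcup_i\mathcal F_i$. For some known $\lambda\in(0,1/2]$, all $z$, and all $f,g$ in this hull,

$$\ell\Big(z,\frac{f+g}2\Big)\le\frac{\ell(z,f)+\ell(z,g)}2-\lambda\big(\ell(z,f)-\ell(z,g)\big)^2 .$$

In this section, the function $f_i$ in Assumption B may lie in the convex hull of $\mathcal F_i$.

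**Example 5 (Squared loss).** Let $\ell(z,f)=(y-f(x))^2/4$, with labels and predictions in $[-1,1]$. The midpoint gains $(f-g)^2/16$, and $|\ell(z,f)-\ell(z,g)|\le|f-g|$, so we may take $\lambda=1/16$. More generally, a $[0,1]$-valued loss that is $\eta$-exp-concave with $\eta\le1$ has $\lambda=\eta/12$, because $\log\cosh u\ge u^2/3$ for $|u|\le1/2$. For fixed $\lambda$, inequality (7) below shows that any class of at most $2^{d_i}$ functions has complexity $d_i$ at exponent 1.

### 3.2 Algorithm and oracle inequality

Consider functions $(h_j)_{j\in I}$ with penalties $b_j$, and write $D_{jk}(z)=\ell(z,h_j)-\ell(z,h_k)$. Let $\mathbb E_n$ and $\mathbb E_n'$ denote averages over two fresh batches of $n$ samples. We use the scores

$$s(k)=\mathbb E_n\,\ell(z,h_k)+b_k,\qquad s'(j\mid k)=\mathbb E'_n\big[\ell(z,h_j)-\lambda D_{jk}^2\big]+b_j.\tag{5}$$

Choosing $k$ by the first score and $j$ by the second, and returning $(h_j+h_k)/2$, is a variant of Audibert's star algorithm [3] and of the midpoint rules of [13, 20]. Its useful feature here is that $k$ and $j$ need not be minimizers. They need only score as well as the comparator.

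Put $\theta=\lambda/9$ and $M_r=2^r\lceil4m/\theta\rceil$ for $r\ge0$. In this section, $a_r$ and $\pi_{r,i}$ are the fee and prices for

$$p_{r,i}=\min\{1,\ e^{\,m-m2^r\epsilon_i}\}.$$

To *cut* a set of classes at stage $r$, sort it by increasing score and draw a fresh $U$ uniformly from $(0,a_r)$. The *pivot* is the first class at which the running sum of the prices $\pi_{r,i}$ exceeds $U$. The classes strictly before the pivot are *retained*. If the sum never exceeds $U$, the cut is *void*: all classes are retained, and the first serves as pivot.

**Algorithm 2 (Elimination with prices).** Train the $f_i$ as before and set $A_0=[K]$. For $r=0,1,\ldots$, while $A_r\neq\emptyset$:

1. Evaluate $(f_i)_{i\in A_r}$ on two fresh batches of size $M_r$. Use the penalties $b_i=\epsilon_i$ in (5).
2. Cut $A_r$ by $s$, obtaining a pivot $k$. Cut $A_r$ by $s'(\cdot\mid k)$, obtaining a pivot $j$.
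3. Record $g_r=(f_j+f_k)/2$.
4. Let $A_{r+1}$ consist of the classes in $A_r$ that are retained by either cut or have $\pi_{r,i}=0$.

Since $a_r\to0$ and $\pi_{r,i}\to c(\{i\})$, the algorithm ends after some stage $L$. We will show that, with high probability, one of $g_0,\ldots,g_L$ is good. A union bound over these candidates would cost a factor $\log L$, so a second phase is needed.

The operation $\mathrm{Merge}(h,g,b,n)$ applies (5) to the pair $(h,g)$, with penalties $(0,b)$ and batch size $n$. It takes exact minimizers $k$ and $j$ and returns the corresponding midpoint. This is $(1-\omega)h+\omega g$ for some $\omega\in\{0,\frac12,1\}$.

A *trial* at level $r<L$ with *champion* $\phi$ has two steps.

- Set $h=g_L$. For $l=L-r,\ldots,2$ in decreasing order, replace $h$ by $\mathrm{Merge}(h,g_{r+l-1},0,l^3M_r)$.
- Return $f=\mathrm{Merge}(h,\phi,4\cdot2^{-r},M_r)$. We count this as merge number $l=1$.

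The trial is a *pass* if $\omega=0$ in this last merge, and a *claim* otherwise. Define

$$\kappa_r=2M_r\sum_{l=1}^{L-r}l^3c(A_{r+l-1}),\qquad\bar\kappa=\sum_{r<L}\kappa_r .$$

**Algorithm 3 (Combining the candidates).** If $L=0$, output $g_0$. Otherwise set $\phi_0=g_0$, draw $U$ uniformly from $(0,\bar\kappa)$, and set a counter to zero. For $r=0,\ldots,L-1$:

1. Run independent trials at level $r$ with champion $\phi_r$ until the passes at this level outnumber the claims.
2. After each claim, add $\kappa_r$ to the counter. If the counter then exceeds $U$, stop and output the function returned by that trial.
3. On leaving the level, let $\phi_{r+1}$ be the function returned by its last trial.

If all levels are completed, output $\phi_L$.

As in noisy search [11], a random walk replaces a fixed number of repetitions.

**Theorem 2.** *Under Assumptions A–C, Algorithms 2 and 3 together have budget $\|t\|_c+C\Psi_1(\epsilon)/\lambda$, where $C$ is universal. With probability at least $1-3e^{-m}$, the output satisfies*

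$$R(\hat f)\le\min_i\{R_i^*+27\epsilon_i\}.$$

Choosing the residuals as in Corollary 1 gives fast rates for the unstructured model of [1].

**Corollary 2.** *In Example 1, let Assumption C hold and let the classes have complexities $d_i$ at exponent 1. For any positive weights with $\sum_iw_i\le1$, there is a procedure with budget $T$ such that, with probability at least $1-3e^{-m}$,*

$$R(\hat f)\le\min_i\Big\{R_i^*+C\,\frac{d_i+m}{w_in_iT}\Big\},$$

*where $C$ depends only on $C_0$ and $\lambda$. In particular, $T$ evaluations of $K$ fixed predictors give excess risk $O(Km/T)$.*

### 3.3 Proof of Theorem 2

We use three lemmas, all proved in Appendix A. The first explains the scores.

**Lemma 2.** *Fix $i\in I$. There are random variables $Z_k$, depending on the first batch, and $Z'_{j|k}$, depending on the second, with the following properties. Each exceeds $u\ge0$ with probability at most $e^{-\theta nu}$, and $Z_i=Z'_{i|k}=0$. Whenever $s(k)\le s(i)$ and $s'(j\mid k)\le s'(i\mid k)$,*

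$$R\Big(\frac{h_j+h_k}2\Big)+\frac{b_j+b_k}2\le R(h_i)+b_i+\frac{Z_k+Z'_{j|k}}2.\tag{6}$$

Suppose that $k$ and $j$ are exact minimizers. Take a union bound over the first batch and then, given $k$, over the second. Except with probability $2(|I|-1)e^{-\theta nu}$, this gives

$$R\Big(\frac{h_j+h_k}2\Big)+\frac{b_j+b_k}2\le\min_{i\in I}\{R(h_i)+b_i\}+u.\tag{7}$$

The other two lemmas describe the two phases. Put $\Sigma=\sum_{r=0}^LM_r\,c(A_r)$.

**Lemma 3.** *We always have $\Sigma\le70\,\Psi_1(\epsilon)/\theta$. Fix the fitted functions and a class $i^*$, and let $r^*$ be the last stage with $i^*\in A_{r^*}$. Then $2^{-r^*}<\epsilon_{i^*}$, and with probability at least $1-e^{-m}$,*

$$R(g_{r^*})\le R(f_{i^*})+2\epsilon_{i^*}.$$

**Lemma 4.** *Algorithm 3 costs at most $520\,\Sigma$. Fix the outcome of Algorithm 2 and any $r^*\le L$. With probability at least $1-e^{-m}$,*

$$R(\hat f)\le R(g_{r^*})+24\cdot2^{-r^*}.$$

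**Proof of Theorem 2.** Algorithm 2 costs $\|t\|_c+2\Sigma$, so the budget follows from Lemmas 3 and 4. Let $i^*$ minimize $R_i^*+27\epsilon_i$. Apply Assumption B to $i^*$, then Lemma 3, then Lemma 4. Each step fails with conditional probability at most $e^{-m}$, and the three errors sum to at most $(1+2+24)\epsilon_{i^*}$. ∎

## 4 Lower bounds

### 4.1 Problem setting

Fix $q\in\{1,2\}$, integers $d_i\ge1$, and residuals with $0<\epsilon_i^q\le2^{-8}$. Let $J_1,\ldots,J_K$ be disjoint sets with $|J_i|=2^{d_i}$, and let $J$ be their union. The view of class $i$ is $x^i=(x_j)_{j\in J_i}\in\{\pm1\}^{J_i}$, and the label is $y\in\{\pm1\}$.

For $j\in J_i$, put $\rho_j=8\epsilon_i^{q/2}\le1/2$. Let $P_0$ be the uniform distribution, and let $P_j$ have density $1+\rho_jyx_j$ with respect to $P_0$. The classes and losses are as follows.

- For $q=2$, take $\mathcal F_i=\{x\mapsto x_j:j\in J_i\}$ and $\ell(z,f)=(1-yf(x))/2$. This is the zero-one loss, extended to randomized classifiers.
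- For $q=1$, take $\mathcal F_i=\{x\mapsto\rho_jx_j:j\in J_i\}$ and $\ell(z,f)=(y-f(x))^2/4$.

The procedure may output any function $\hat f:\{\pm1\}^J\to[-1,1]$.

### 4.2 Main result and some consequences

**Theorem 3.** *Let Assumption A hold and let $m\ge2$. If a procedure with budget $T$ satisfies (1) under every $P_j$, $j\in J$, then*

$$T\ge10^{-5}\,\Psi_q(\epsilon,d).$$

For the matching upper bounds, run Theorems 1 and 2 with confidence parameter $2m$ and residuals $\epsilon/27$. This gives the characterization announced in the introduction.

**Corollary 3.** *Take $c,d,\epsilon,m,q$ and the loss as above. Let $T^*$ be the infimum of the budgets at which, for every collection of $[-1,1]$-valued classes with $|\mathcal F_i|\le2^{d_i}$, some procedure satisfies (1) under all distributions with $|y|\le1$. Then, for a universal constant $C$,*

$$10^{-5}\,\Psi_q(\epsilon,d)\le T^*\le C\,\Psi_q(\epsilon,d).$$

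*For $q=2$, the same holds for binary classification with classes of VC dimension at most $d_i$.*

**Remarks.**

(a) For additive costs, Theorem 3 says that $\sum_i(d_i+m+1)/(n_i\epsilon_i^q)\le10^5T$. In the stated range of residuals, Corollaries 1 and 2 therefore list all attainable oracle inequalities, up to constants.

(b) Theorem 4 of [1] is stated at a confidence level with $m\asymp\log T$. At that level, its bound for VC classes is optimal among bounds with equal residuals. This includes the logarithm and the dependence on each $d_j$ and $n_j$.

(c) Adaptive allocation is necessary. We show at the end of the proof that sample counts $N_i$ fixed in advance must satisfy $\sum_i\exp(-64N_i\epsilon_i^q)\le16$. For unit additive costs and equal residuals, this forces $T\ge K\log(K/16)/(64\epsilon^q)$. For bounded $d$ and $m$, our algorithms use $O(K/\epsilon^q)$.

### 4.3 Proof of Theorem 3

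Under $P_0$, each coordinate $j$ still looks informative after $n$ samples with probability roughly $e^{-n\rho_j^2}$, independently of the others. A correct procedure must pursue each such coordinate with constant probability. It may, however, choose to pursue those that happen to be cheap together. The next lemma, proved in Appendix B, shows that this saves only a constant factor.

**Lemma 5.** *Let $c$ be monotone and submodular on a finite set, with $c(\emptyset)=0$. Let $Q$ contain each element $j$ independently with probability $p_j$. Let $B\subseteq Q$ be any random set with $\mathbb P(j\in B)\ge\beta p_j$ for all $j$. Then*

$$\mathbb E\,c(B)\ge\frac{\beta^2}8\,\mathbb E\,c(Q).$$

Chekuri, Vondrák and Zenklusen [7] obtain the factor $\beta$ when the rule producing $B$ is a *monotone* contention resolution scheme. We cannot assume this of an arbitrary procedure.

**Reduction to identification.** A function $f$ can have $R(f)\le R_i^*+\epsilon_i$ under $P_j$, where $j\in J_i$, for at most one $j\in J$. Indeed, for $q=2$ this inequality says $\mathbb E_0[f(x)x_j]\ge3/4$, and two such coordinates would violate Bessel's inequality. For $q=1$ it says $\|f-\rho_jx_j\|_{L^2(P_0)}\le\rho_j/4$, and these balls are disjoint. The output therefore determines a guess $\hat\jmath$ with $\mathbb P_j(\hat\jmath=j)\ge1-e^{-m}$ for all $j$.

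Under each of our distributions, $y$ is uniform, and the signs $\zeta_j=yx_j$ are independent of $y$ and of each other. So we may treat the labels as internal randomness. We may also suppose that the $n$th sample processed for class $i$ reveals the $n$th term of a sequence $\zeta_{j,1},\zeta_{j,2},\ldots$ for each $j\in J_i$. All these signs are independent. They are unbiased, except that sequence $j$ has mean $\rho_j$ under $\mathbb P_j$.

Let $N_j$ be the number of terms of sequence $j$ that are revealed. For $S\subseteq J$ put

$$c'(S)=c(\{i:S\cap J_i\ne\emptyset\}).$$

This function is monotone and submodular, and $\|v\|_{c'}=\|(\max_{j\in J_i}v_j)_i\|_c$. In particular, $\|N\|_{c'}\le T$.

Put $\alpha_j=\mathbb P_0(\hat\jmath=j)$, so that $\sum_j\alpha_j\le1$. Let $j_0$ maximize $\alpha_j$, so that $\alpha_j\le1/2$ for $j\ne j_0$. Define $\sigma_j=\rho_j^{-2}$ for $j\ne j_0$, and $\sigma_{j_0}=0$. We will show that

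$$\mathbb E\,\|\sigma(m+\xi)\|_{c'}\le447\,T,\tag{8}$$

where $(\xi_j)_{j\in J}$ are independent standard exponentials.

**The confidence term.** The divergence from $\mathbb P_0$ to $\mathbb P_j$ of one term of sequence $j$ is $-\frac12\log(1-\rho_j^2)\le\rho_j^2$. Let $\mathrm{kl}$ denote the binary divergence. For $j\ne j_0$, the chain rule and data processing give, as in [14],

$$\rho_j^2\,\mathbb E_0N_j\ge\mathrm{kl}\big(\alpha_j,\mathbb P_j(\hat\jmath=j)\big)\ge\frac m2-\log2\ge\frac m7 .$$

By Jensen's inequality,

$$m\|\sigma\|_{c'}\le7\,\|\mathbb E_0N\|_{c'}\le7T.\tag{9}$$

**Truncated exponentials.** Put

$$b_j=\max\Big\{0,\log\frac1{16\alpha_j}\Big\},\qquad v_j=\sigma_j\min\{\xi_j,b_j\}.$$

Fix an integer $n\ge0$, and call $j$ *eligible* if $j\ne j_0$ and $n\rho_j^2<b_j$. Then $\mathbb P(v_j>n)$ equals $e^{-n\rho_j^2}$ for eligible $j$ and is zero otherwise.

For eligible $j$, let

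$$\Lambda_j=\prod_{t\le n}(1+\rho_j\zeta_{j,t}),\qquad\Gamma_j=4e^{n\rho_j^2}.$$

The variable $\Lambda_j$ is the density of $\mathbb P_j$ with respect to $\mathbb P_0$ on events that do not involve the terms of sequence $j$ after the $n$th. Both $\{N_j>n\}$ and $\{N_j\le n,\ \hat\jmath=j\}$ are such events. Also $\mathbb E_j\Lambda_j=\mathbb E_0\Lambda_j^2\le e^{n\rho_j^2}$. The Markov and Cauchy–Schwarz inequalities give

$$\mathbb P_j(\Lambda_j>\Gamma_j)\le\frac14,\qquad\mathbb P_j(N_j\le n,\ \hat\jmath=j)\le\big(\alpha_je^{n\rho_j^2}\big)^{1/2}\le\frac14 .$$

Consequently,

$$\mathbb P_j(N_j>n,\ \Lambda_j\le\Gamma_j)\ge1-e^{-2}-\frac12\ge\frac13.\tag{10}$$

Now work under $\mathbb P_0$. Using independent coins, place each eligible $j$ in a set $Q$ with probability $\min\{1,\Lambda_j/\Gamma_j\}$. The memberships are independent, because $\Lambda_j$ involves only sequence $j$. Their probabilities satisfy

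$$\frac3{16}e^{-n\rho_j^2}\le\frac{\mathbb P_j(\Lambda_j\le\Gamma_j)}{\Gamma_j}\le p_j\le\frac1{\Gamma_j}.$$

Let $B=\{j\in Q:N_j>n\}$. By (10), $\mathbb P_0(j\in B)\ge1/(3\Gamma_j)\ge p_j/3$. Lemma 5 therefore gives

$$\mathbb E_0\,c'(\{j:N_j>n\})\ge\frac1{72}\,\mathbb E_0\,c'(Q).$$

The set $Q$ stochastically dominates the set obtained by keeping each element of $\{j:v_j>n\}$ independently with probability $3/16$. Jensen's inequality for $\|\cdot\|_{c'}$ thus gives

$$\mathbb E_0\,c'(Q)\ge\frac3{16}\,\mathbb E\,c'(\{j:v_j>n\}).$$

Summing over $n$, we obtain

$$\mathbb E\|v\|_{c'}\le\sum_{n\ge0}\mathbb E\,c'(\{j:v_j>n\})\le384\,\mathbb E_0\|N\|_{c'}\le384\,T.\tag{11}$$

**Removing the truncation.** We have $\mathbb E(\xi_j-b_j)_+=e^{-b_j}\le16\alpha_j$. By subadditivity, monotonicity and (9),

$$\mathbb E\|\sigma\xi-v\|_{c'}\le16\sum_j\alpha_j\sigma_jc'(\{j\})\le16\|\sigma\|_{c'}\le56\,T.$$

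Adding this to (9) and (11) proves (8).

**Returning to classes.** Let $G_i=\max\{\xi_j:j\in J_i,\ j\ne j_0\}$. Then (8) reads

$$\mathbb E\,\|(m+G)/\epsilon^q\|_c\le64\cdot447\,T.$$

The $G_i$ are independent, and each dominates a standard exponential. So the left side is at least $\Psi_q(\epsilon)$. Also $\mathbb EG_i\ge H_{2^{d_i}-1}\ge d_i/2$, so by Jensen's inequality the left side is at least $\frac12\|d/\epsilon^q\|_c$. Hence

$$\Psi_q(\epsilon,d)\le\Psi_q(\epsilon)+\|d/\epsilon^q\|_c\le192\cdot447\,T<10^5\,T .$$

Finally, if $N$ is deterministic, (10) shows that $j$ is not eligible at $n=N_j$. Thus $e^{-N_j\rho_j^2}\le16\alpha_j$ for $j\ne j_0$, and summing gives the inequality in Remark (c). ∎

## 5 Discussion

Formula (3) plays the role for computational budgets that the weighted penalties (2) play for sample sizes. It has a simple reading. Each class needs about $(d_i+m)/\epsilon_i^q$ samples to be fitted and checked. After that, chance keeps it in contention for an exponentially distributed time. No procedure can avoid following these runs of luck, and a procedure guided by suitable prices pays for little else.

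The characterization has limits. The lower bound holds for each cost function, but it is a worst case over classes of the given sizes, and particular collections can be easier. Algorithm 1 revisits samples, so it must store the results of shared computations. The prices are explicit for costs such as those of Example 3, but we have not studied how to compute them for an arbitrary $c$. We have also made no attempt to optimize constants.

Two questions seem natural. The first is what replaces (3) when costs are subadditive but not submodular, as they can be for feedback graphs [9]. The second is whether $\mathcal P(c)$ also governs regret against adversarial losses, as it does for disjoint groups [8].

## Appendix A: Auxiliary results for Theorem 2

**Proof of Lemma 2.** For a function $W$ with $|W|\le2$, put $Z=\mathbb EW-\theta\,\mathbb EW^2-\mathbb E_nW$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{\theta nZ}\le1$. Hence $\mathbb P(Z>u)\le e^{-\theta nu}$. Write $V_{jk}=\mathbb ED_{jk}^2$.

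Define $Z_k$ from $W=D_{ki}$ and the first batch. If $s(k)\le s(i)$, then $\mathbb E_nW\le b_i-b_k$, so

$$R(h_k)+b_k\le R(h_i)+b_i+\theta V_{ik}+Z_k.\tag{12}$$

Define $Z'_{j|k}$ from the second batch and

$$W=D_{ji}-\lambda(D_{jk}^2-D_{ik}^2)=D_{ji}\big(1-\lambda(D_{jk}+D_{ik})\big).$$

Here $|W|\le2|D_{ji}|\le2$, so $\mathbb EW^2\le8(V_{jk}+V_{ik})$. If $s'(j\mid k)\le s'(i\mid k)$, then $\mathbb E'_nW\le b_i-b_j$. Using $\lambda=9\theta$, we get

$$R(h_j)+b_j\le R(h_i)+b_i+17\theta V_{jk}-\theta V_{ik}+Z'_{j|k}.\tag{13}$$

Average (12) and (13). The terms in $V_{ik}$ cancel. By Assumption C, passing to the midpoint gains $9\theta V_{jk}$, which absorbs the remaining $\frac{17}2\theta V_{jk}$. This proves (6). ∎

**Proof of Lemma 3.** Since $p_{0,i}=1$, we have $c(A_0)=a_0$. Each cut retains total price at most $a_r$, so Lemma 1 gives $c(A_{r+1})\le3a_r$.

Next, $p_{r,i}=\mathbb P((m+\xi_i)/\epsilon_i\ge m2^r)$. Restricting the integral that defines $\Psi_1(\epsilon)$ to the intervals $(m2^{r-1},m2^r)$ gives $\Psi_1(\epsilon)\ge\frac m2\sum_r2^ra_r$. Since $M_0\le5m/\theta$,

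$$\Sigma\le7M_0\sum_r2^ra_r\le70\,\Psi_1(\epsilon)/\theta .$$

Apply Lemma 2 at each stage, with comparator $i^*$. Call the first cut *unlucky* if it is not void and its pivot $k$ has $Z_k>\epsilon_k+\epsilon_{i^*}$. Call the second cut unlucky if it is not void and its pivot $j$ has $Z'_{j|k}>\epsilon_j+\epsilon_{i^*}$.

Given the scores, class $k$ is the pivot of a non-void cut with probability at most $\pi_{r,k}/a_r$. Conditionally on the earlier stages, the first cut at stage $r$ is therefore unlucky with probability at most

$$\sum_k\frac{\pi_{r,k}}{a_r}\,e^{-\theta M_r(\epsilon_k+\epsilon_{i^*})}\le e^{-4m2^r\epsilon_{i^*}}\sum_k\frac{\pi_{r,k}\,p_{r,k}}{a_r}\le e^{-4m2^r\epsilon_{i^*}}.$$

The same bound holds for the second cut, conditionally on the first. So the probability of an unlucky cut at any stage with $2^r\epsilon_{i^*}>1$ is at most $2\sum_{l\ge0}e^{-4m2^l}\le e^{-m}$.

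Class $i^*$ is dropped at stage $r^*$, so its price there is positive. Hence $p_{r^*,i^*}<1$, that is, $2^{r^*}\epsilon_{i^*}>1$. Neither cut retains $i^*$, so neither is void, and both pivots score at least as well as $i^*$. If neither cut is unlucky, the terms $\epsilon_j$ and $\epsilon_k$ cancel in (6), leaving $R(g_{r^*})\le R(f_{i^*})+2\epsilon_{i^*}$. ∎

**Proof of Lemma 4.** *Cost.* The sets $A_r$ decrease, and $\phi_r$ is a convex combination of $g_r,\ldots,g_L$. So merge $l$ of a trial at level $r$ involves only classes in $A_{r+l-1}$, and the trial costs at most $\kappa_r$. Moreover,

$$\bar\kappa\le2\Sigma\sum_{l\ge1}l^32^{1-l}=104\,\Sigma.$$

Call the run with $U=\bar\kappa$ the *full run*. The actual run is an initial segment of it. Give each trial at level $r$ the weight $\kappa_r$. The claims in the full run have total weight at most $2\bar\kappa$. At each level there is at most one more pass than there are claims, so the passes have total weight at most $3\bar\kappa$. The total weight is thus at most $5\bar\kappa\le520\,\Sigma$.

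*One trial.* For $\nu\ge1$, call a trial at level $r$ *$\nu$-accurate* if, for every $l$, merge $l$ satisfies (7) with $u=\nu2^{-r}/l^2$. Given the past, this fails with probability at most

$$2\sum_{l\ge1}e^{-4m\nu l}\le\tfrac19e^{-m\nu}.\tag{14}$$

Adding the errors of the merges shows that a $\nu$-accurate trial returns $f$ with

$$R(f)+4\omega2^{-r}\le\min\Big\{\min_{r'>r}R(g_{r'}),\ R(\phi_r)+4\cdot2^{-r}\Big\}+2\nu2^{-r}.\tag{15}$$

*The stopping claim.* Given the full run, a claim of weight $\kappa_r$ stops the actual run with probability at most $\kappa_r/\bar\kappa$. Whether a trial occurs in the full run, and at which level, is determined by the earlier trials. By (14) and the bound $5\bar\kappa$ on the total weight, the algorithm stops at a claim that is not 1-accurate with probability at most $\frac59e^{-m}$.

*Leaving a level.* Given the past, the trials at level $r$ are independent and pass with some common probability $\alpha$. The number of claims minus the number of passes is a random walk started at 0. The level can be left only through a trial begun at 0.

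From 0, the walk returns to 0 before reaching $-1$ with probability $\min\{\alpha,1-\alpha\}\le1/2$. So the expected number of trials begun at 0 is at most 2. By (14), the level is left through a trial that is not $\nu$-accurate with probability at most $\frac29e^{-m\nu}$. Apply this with $\nu=r-r^*+2$ at every level $r\ge r^*-1$. These probabilities sum to at most $\frac49e^{-m}$.

*Conclusion.* Exclude the two kinds of failure, which have total probability at most $e^{-m}$. A claim has $\omega\ge1/2$. So if the algorithm stops at a level $r<r^*$, then (15) gives $R(\hat f)\le R(g_{r^*})$.

Otherwise the algorithm reaches $\phi_{r^*}$, and

$$R(\phi_{r^*})\le R(g_{r^*})+4\cdot2^{-r^*}.$$

This is trivial for $r^*=0$, and otherwise follows from (15) at level $r^*-1$. At level $r=r^*+l$, (15) shows that the next champion, or the stopping claim, has risk at most $R(\phi_r)+(8+2l)2^{-r}$. Since $\sum_{l\ge0}(8+2l)2^{-l}=20$, the lemma follows. ∎

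## Appendix B: Proof of Lemma 5

Number the elements $1,2,\ldots$. Put $\mu_j=\mathbb E\,c(j\mid Q\cap[j-1])\ge0$ and $\mu(S)=\sum_{j\in S}\mu_j$, and let $a=\mathbb E\,c(Q)$. Telescoping, independence and submodularity give

$$\sum_jp_j\mu_j=a,\qquad\sum_{j\in S}p_j\mu_j\le\mathbb E\,c(Q\cap S)\quad\text{for every fixed }S.\tag{16}$$

Let $\eta=\beta/4$ and $\Phi(S)=\eta\mu(S)-c(S)$. This function is supermodular, so its maximizers among the subsets of a set $A$ are closed under union. Let $D(A)$ be the largest one. We need two of its properties.

First, $\Phi(D(A))\ge\Phi(\emptyset)=0$, so

$$c(D(A))\le\eta\,\mu(A).\tag{17}$$

Second, $D$ is monotone. Indeed, let $A\subseteq A'$, and write $D=D(A)$ and $D'=D(A')$. Then

$$\Phi(D\cup D')\ge\Phi(D')+\Phi(D)-\Phi(D\cap D')\ge\Phi(D'),$$

so $D\subseteq D'$.

Now let $S(Q)=\{j:j\in D(Q\cup\{j\})\}$. We have $D(Q)=Q\cap S(Q)$, and the event $j\in S(Q)$ is independent of the event $j\in Q$. Let $Q'$ be an independent copy of $Q$. By (16), applied to $Q'$ conditionally on $Q$,

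$$\mathbb E\,\mu(D(Q))=\mathbb E\sum_{j\in S(Q)}p_j\mu_j\le\mathbb E\,c(Q'\cap S(Q)).$$

Monotonicity of $D$ gives $Q'\cap S(Q)\subseteq D(Q\cup Q')$. Together with (17), this yields

$$\mathbb E\,\mu(D(Q))\le\eta\,\mathbb E\,\mu(Q\cup Q')\le2\eta a .$$

Finally, $B\subseteq Q$ implies $\eta\mu(B)-c(B)\le\Phi(D(Q))\le\eta\,\mu(D(Q))$. Since $\mathbb E\,\mu(B)\ge\beta a$, we conclude that

$$\mathbb E\,c(B)\ge\eta\beta a-2\eta^2a=\frac{\beta^2}8\,a.\qquad∎$$

## References

[1] A. Agarwal, P. L. Bartlett and J. C. Duchi. Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129, 2012. Earlier version, with C. Levrard, in *COLT*, 2011.

[2] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60, 2012.

[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*, 2008.

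[4] P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

[5] S. Bubeck, R. Munos and G. Stoltz. Pure exploration in multi-armed bandits problems. In *ALT*, 2009.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

[7] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43, 2014.

[8] H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

[9] K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

[10] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, 2002.

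[11] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

[12] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57, 1989.

[13] V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

[14] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

[15] G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 42, 2014.

[16] L. Li, E. Sparks, K. Jamieson and A. Talwalkar. Exploiting reuse in pipeline-aware hyperparameter tuning. arXiv:1903.05176, 2019.

[17] Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.

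[18] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[19] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5, 2004.

[20] E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. In *NeurIPS*, 2021. arXiv:2110.14485.
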